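# Nested GCS\*: Exact Forward Search on Graphs of Convex Sets, with a Square-Root Smoothed Exponent on Revisit-Free Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chew Chia et al. proved that GCS\* finds an optimal path in a Graph of Convex Sets (GCS) after finitely many iterations, whenever one exists. We give a forward search, Nested GCS\*, with the same guarantee under the same assumptions, and we bound its work. The bound counts the subpaths whose cost is within $\Delta$ of optimal, where the *defect* $\Delta$ measures the failure of the triangle inequality between convex sets.

We then consider feasible instances with $n$ vertices and $m$ edges in which revisiting a vertex is never necessary, such as acyclic ones. Suppose each edge cost receives an independent nonnegative random toll of density at most $\phi$, and $\Delta\le\delta$. Then the exact optimum is found in at most $2n+n^2e^{\sqrt{8m\phi\delta}}$ expected iterations, in any dimension and with arbitrary convex edge constraints. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor, and neither the tolls nor the bound on $\Delta$ can be dropped. GCS\* with conservative checks can need exponentially many iterations in this setting, even when $\Delta=0$.

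## 1 Introduction

A robot crossing a cluttered room chooses which gaps to use and where to pass through each of them. Either choice changes the value of the other. A Graph of Convex Sets [2] records both: a *path* selects vertices, and a *trajectory* selects a point in the convex set of each selected vertex. Convex costs and constraints couple consecutive points. Optimizing over a fixed path is a convex program, but finding the best path is NP-hard.

GCS\* [1] adapts A\* to this problem on implicit graphs. It keeps many paths to each vertex and discards one only when a *domination check* finds that it improves no point of that vertex. The main theorems of [1] say that, with conservative checks, GCS\* is complete and cost optimal in finitely many iterations. If edges cost at least 1, vertices have $b$ successors and the optimal cost is $C^*$, their argument allows about $b^{C^*}$ iterations.

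The authors of [1] attribute the difficulty to the loss of optimal substructure. They also remark that GCS\* does not use what it discovers to improve its heuristic. We turn these remarks into a quantitative theorem, using two insights.

First, the search can learn a heuristic by solving the same problem from later vertices, with the starting point left free. It then extends a subpath only if that subpath is within $\Delta$ of the cheapest one between its endpoints. The defect $\Delta$ is zero on a discrete graph and never exceeds $C^*$. For polygonal motion through convex regions, it is at most the diameter of one region.

Second, random tolls on the edges leave few near-optimal simple paths. This holds however the rest of the cost depends on the path, so the dimension and the edge constraints play no role in the count.

Sec. 4 presents the algorithm and three results.

- Under the assumptions of [1], Nested GCS\* is complete and cost optimal, with an explicit bound on its iterations (Theorem 1).
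- On finite revisit-free instances with random tolls and $\Delta\le\delta$, the expected count has exponent $\sqrt{8m\phi\delta}$. For Gaussian tolls of deviation $\sigma$ and $C^*\le K$, the exponent is $\sqrt{K\delta/\sigma}$ up to logarithmic factors in $K$ and $b$ (Theorem 2).
- Under the randomized Exponential Time Hypothesis (rETH), the first exponent is tight up to a constant factor (Theorem 3).

Sec. 5 applies these results to two planning models, and Sec. 6 separates the algorithm from GCS\*.

## 2 Related Work

We discuss search on GCS, learned bounds, and random costs.

**Search on GCS.** IxG\* [3] searches over paths, guided by a graph of lower bounds computed on triples of vertices. Sundar and Rathinam [4] solve relaxations on growing subgraphs. Morozov et al. [5] compute cost-to-go bounds by semidefinite programming. Tang et al. [6] prove bounded suboptimality with sound dominance checks for space-time sets. Tang and Ma [7] prove finite termination and bounded suboptimality for a routing problem on GCS. We know of no earlier subexponential iteration bound for exact GCS search in unrestricted dimension.

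**Learned bounds.** Using the optima of nested subproblems as bounds is the idea of Russian doll search [8]. Our main loop, which repeatedly refines a cheapest optimistic route, follows lazy shortest-path search [9]. Our routes add up convex restrictions of subpaths, as in [3, 7], but the subpaths grow on demand. A small heuristic error alone does not prevent exponential search [10].

**Random costs.** We use smoothed analysis [11], mainly in the bounded-density model of Beier and Vöcking [12]. The isolation lemma [13] and its extensions [12, 14] control the gaps between the best few solutions. The closest precedent for our exponent is due to Borst et al. [15], building on [16]. They bound branch-and-bound trees for random integer programs by counting the solutions of a random knapsack inequality. Lemma 3 uses Pajor's shattering lemma [17] to extend that count to arbitrary set families with arbitrary nonlinear costs. The shift of the noise in Lemma 4 is a device familiar from follow-the-perturbed-leader [18].

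## 3 Problem Formulation

We keep the assumptions of [1]. A directed graph, possibly infinite, is given by a source $s$, a target $t\ne s$, and an operator that lists the finitely many successors of a vertex. Each vertex $v$ has a compact convex set $\mathcal X_v$. Each edge $e$ has a closed convex constraint set $\mathcal X_e$ and a proper closed convex cost $c_e$. Costs are uniformly bounded away from zero, and we scale them so that $c_e\ge1$.

A path $p=(v_0,\dots,v_k)$ has $k\ge1$ edges $e_1,\dots,e_k$ and may repeat vertices. It is *simple* if it does not. A trajectory on $p$ consists of points $x_i\in\mathcal X_{v_i}$ with $(x_{i-1},x_i)\in\mathcal X_{e_i}$, and it costs $\sum_i c_{e_i}(x_{i-1},x_i)$. We seek a cheapest trajectory from $s$ to $t$ and write $C^*$ for its cost. Edges leaving $t$ are useless, so we delete them.

As in [1], convex programs are solved exactly, and we are given a convex heuristic $\tilde h\ge0$ that never exceeds the true cost-to-go of a point.

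Each $\mathcal X_v$ is covered by finitely many compact convex subsets, called *cells*. The default is one cell per vertex, and finer cells are needed only in Corollary 1(b). The sets $\mathcal X_s$ and $\mathcal X_t$ are always single cells, also written $s$ and $t$.

| Symbol | Meaning |
|---|---|
| $F(A,p,B)$ | Least cost of a trajectory on $p$ from cell $A$ to cell $B$, or $\infty$ if there is none |
| $\operatorname{dist}(A,B)$ | $\min_p F(A,p,B)$ |
| $D(A)$ | $\operatorname{dist}(A,t)$, with $D(t)=0$; thus $C^*=D(s)$ |
| $h(A)$ | $\inf_{x\in A}\tilde h(x)$; thus $0\le h(A)\le D(A)$ |
| $N_{AB}(\delta)$ | Number of paths $p$ with $F(A,p,B)\le\operatorname{dist}(A,B)+\delta<\infty$ |

Each value of $F$ or $h$ is one convex program. Finite minima are attained, and $N_{AB}(\delta)$ is finite, because only finitely many paths of bounded cost leave a given vertex.

An instance is *revisit-free* if every finite $D(A)$ with $A\neq t$ is attained on a simple path. Acyclic instances are revisit-free, and Sec. 5 gives a family with cycles.

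## 4 Approach

### 4.1 Graph Search Formulation

Each cell is *new*, *open* or *closed*. A new cell $B$ has the value $H(B)=h(B)$. A closed cell has a learned value $H(B)$, which will equal $D(B)$. An open cell $A$ runs its own search and holds a finite set $Q_A$ of paths starting at its vertex. To *open* $A$ is to fill $Q_A$ with the one-edge paths.

These searches define a finite graph on cells. For every open $A$, every $p\in Q_A$ and every cell $B$ at the end of $p$ with $F(A,p,B)<\infty$, there is an *arc* $(A,p,B)$ of that length. A *route* is a sequence of consecutive arcs ending in a cell $B$ that is not open. Its *value* is its total length plus $H(B)$.

```
Algorithm 1: Nested GCS*
1  close t with H(t) = 0; open s
2  while there is a route from s:
3      take one of least value; let (A, p, B) be its last arc
4      if B is new:
5          open B
6      else if B = t:
7          close A with H(A) = F(A, p, t)
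8          if A = s: return p and an optimal trajectory on p
9      else:
10         replace p in Q_A by all its one-edge extensions
11 return Fail
```

In *simple mode*, used on revisit-free instances, paths that repeat a vertex are never inserted into any $Q_A$.

An iteration runs Dijkstra's algorithm once and calls the successor operator at most once. With at most $b$ successors and $M$ cells per vertex, it solves at most $2bM$ new convex programs. It performs no containment test and draws no sample.

### 4.2 The Substructure Defect

A cheapest trajectory into a cell need not end where a cheapest trajectory out of it begins. The following quantity measures the price of this mismatch.

**Definition 1.** The *defect* of a feasible instance is
$$\Delta=\sup_{A\ne t,\;B}\Big(\min\{D(A),C^*\}-\operatorname{dist}(A,B)-D(B)\Big).$$

The pair $(s,t)$ shows that $\Delta\ge0$, and clearly $\Delta\le C^*$. If all sets are points, then $\Delta=0$. The definition involves only distances between cells, so individual points may be dead ends. The algorithm does not need to know $\Delta$.

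### 4.3 Properties of the Algorithm

All proofs are in Appendix A. Let $\operatorname{dist}_0$ be the ordinary graph distance when each edge is given its least feasible cost. A cell $A$ of vertex $v$ is *relevant* if $\operatorname{dist}_0(s,v)+h(A)\le C^*$.

**Theorem 1.** *On every feasible instance, the number $n$ of relevant cells is finite, and Nested GCS\* returns an optimal trajectory after*
$$T\le 2n+\sum_{A,B\text{ relevant}}N_{AB}(\Delta)$$
*iterations. Only paths with at most $C^*$ edges need be counted. On a revisit-free instance the same holds in simple mode, counting only simple paths.*

**Efficiency under random tolls.** Fix a GCS with $m<\infty$ edges, $n$ cells in total, and at most $b\ge2$ successors per vertex. Replace each $c_e$ by $c_e+w_e$, where the *tolls* $w_e$ are independent random numbers. The sets, cells and constraints are unchanged, and the heuristic may depend on the tolls.

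Let $\Omega_\delta$ be the event that the resulting instance meets the assumptions of Sec. 3, is feasible and revisit-free, and has $\Delta\le\delta$. Let $T$ count the iterations in simple mode on that instance.

**Theorem 2.** *Let $\delta\ge0$.*

*(a) If every toll has a density bounded by $\phi$, then*
$$\mathbb E\big[T\,\mathbf 1_{\Omega_\delta}\big]\le 2n+n^2\exp\sqrt{8m\phi\delta}.$$

*(b) If the tolls are Gaussian with variance $\sigma^2$, then for every integer $K\ge1$, with $\lambda=\sqrt{2\ln b}$,*
$$\mathbb E\big[T\,\mathbf 1_{\Omega_\delta\cap\{C^*\le K\}}\big]\le 2n+n^2\Big(1+\exp\sqrt{8\lambda K\ln(1+Kb)\,\delta/\sigma}\Big).$$

Part (b) suits large graphs with short solutions, since its exponent involves $K$ in place of $m$. Gaussian tolls can push a cost below 1. If they are centered and the original costs are at least 2, this has probability at most $me^{-1/(2\sigma^2)}$.

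**Tightness.** The hypothesis rETH [19] states that, for some $\gamma_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{\gamma_0\nu}\operatorname{poly}(\nu)$. In the next theorem, an algorithm reads binary digits of the tolls on demand.

**Theorem 3.** *Assume rETH. There is $\gamma>0$ such that the following holds for all rational $\phi,R>0$. Consider acyclic instances with rational polytopes, no edge constraints, and rational piecewise-linear costs with values in $[1,1+R]$. Say that an algorithm succeeds if it finds an optimal path with probability at least $1/2$ on each feasible such instance.*

*(a) If independent tolls, uniform on $[0,1/\phi]$, are added, no algorithm succeeds in time $2^{\gamma\sqrt{m\phi R}}\operatorname{poly}(\text{input size})$.*

*(b) If the tolls are omitted, or if they are kept but $R$ is part of the input, no algorithm succeeds in time $2^{\gamma m}\operatorname{poly}(\text{input size})$.*

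These instances have $\Delta\le R$ for all tolls, by Lemma 5(a). Part (a) therefore matches Theorem 2(a) up to a constant factor in the exponent.

## 5 Application to Motion Planning

### 5.1 Formulation

Fix a norm on $\mathbb R^d$. In both models below, the graph is finite and the source and target sets are points.

**Polygonal motion.** The graph may have cycles. Each vertex has a compact convex region $P_v\subset\mathbb R^d$ of diameter at most $R$. A point $x=(x^-,x^+)$ of $\mathcal X_v=P_v\times P_v$ represents a segment. An edge $e=(u,v)$ requires $x_u^+=x_v^-$ and costs $\kappa_e+\|x_u^+-x_u^-\|$, where $\kappa_e\ge1$. Cells have the form $C\times P_v$, and the *width* of such a cell is the diameter of $C$.

**Stepping stones.** The graph is acyclic and has no edge constraints. The sets $\mathcal X_v\subset\mathbb R^d$ have diameter at most $R$. Each cost is finite and 1-Lipschitz in its first argument. The width of a cell is its diameter.

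### 5.2 Guarantees

Both models are revisit-free, and $\Delta$ is at most the largest cell width (Lemma 5). Refining the cells thus reduces the exponent at the price of a larger $n$.

**Corollary 1.** *Take a feasible instance of either model, with vertex set $\mathcal V$ and $m$ edges. Add independent nonnegative tolls with densities at most $\phi$. In simple mode, Nested GCS\* returns the exact optimum of the resulting instance.*

*(a) With one cell per vertex, $\mathbb E\,T\le2|\mathcal V|+|\mathcal V|^2\exp\sqrt{8m\phi R}$ in every dimension.*

*(b) For fixed $d$ and a fixed norm, grid cells give $\mathbb E\,T=O\big(|\mathcal V|^2(1+m\phi R)^{2d}\big)$.*

The grid only indexes the learned bounds. It does not restrict the returned trajectory.

## 6 Results

Our comparison with GCS\* is analytical; we report no experiments. The next statement shows that GCS\* does not satisfy Theorem 2(a), even with an exact domination check.

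**Proposition 1.** *For every $K\ge2$ there is an acyclic GCS with $2K$ vertices, whose sets are intervals or points, with the following properties. For all tolls in $[0,1]$ we have $\Delta=0$, and GCS\* with $\tilde h=0$ and any conservative check expands at least $2^{K/2-1}$ paths. For independent uniform tolls on $[0,1]$, Nested GCS\* almost surely takes at most $4K+4K^2$ iterations.*

| Algorithm | Optimality | Pruning uses | Iterations |
|---|---|---|---|
| GCS\*, containment [1] | Exact | Polyhedral containment | Finite; can be exponential with tolls and $\Delta=0$ |
| GCS\*, sampling [1] | In the limit of many samples | Convex programs | No bound given |
| Nested GCS\* | Exact | Convex programs | Theorem 1; subexponential under Theorem 2(a) for bounded $\phi\delta$ |

Nested GCS\* is not faster on every instance. It uses $\tilde h$ only through its infimum on each cell, and it may open vertices that GCS\* never expands. Alternating the two algorithms achieves the smaller iteration count up to a factor of two.

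## 7 Conclusion

Nested GCS\* keeps the completeness and cost-optimality of GCS\* and adds a bound in terms of the substructure defect. On finite revisit-free instances with random tolls, the bound has a square-root exponent, which is tight under rETH for tolls of bounded density.

Two limitations remain. Like GCS\*, the algorithm may run forever on an infeasible instance. Also, when revisits are needed, Theorem 1 applies but Theorem 2 does not, because paths using the same edges in different orders pay the same tolls. Such an instance can be unrolled to a fixed horizon, but Theorem 2 then requires an independent toll on every copy of an edge.

## References

1. Chew Chia, S.Y., Jiang, R.H., Graesdal, B.P., Kaelbling, L.P., Tedrake, R.: GCS\*: Forward heuristic search on implicit graphs of convex sets. arXiv:2407.08848 (2024)
2. Marcucci, T., Umenberger, J., Parrilo, P.A., Tedrake, R.: Shortest paths in graphs of convex sets. SIAM J. Optim. (2024)
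3. Natarajan, R., Liu, C., Choset, H., Likhachev, M.: Implicit graph search for planning on graphs of convex sets. arXiv:2410.08909 (2024)
4. Sundar, K., Rathinam, S.: A\* for graphs of convex sets. arXiv:2407.17413 (2024)
5. Morozov, S., et al.: Mixed discrete and continuous planning using shortest walks in graphs of convex sets. arXiv:2507.10878 (2025)
6. Tang, J., Mao, Z., Yang, L., Ma, H.: Spatiotemporal and multi-robot motion planning on graphs of space-time convex sets. arXiv:2607.00444 (2026)
7. Tang, J., Ma, H.: Unified branch-and-bound search for the Steiner traveling salesman problem on graphs of convex sets. arXiv:2608.21319 (2026)
8. Verfaillie, G., Lemaître, M., Schiex, T.: Russian doll search for solving constraint optimization problems. AAAI (1996)
9. Dellin, C., Srinivasa, S.: A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. ICAPS (2016)
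10. Helmert, M., Röger, G.: How good is almost perfect? AAAI (2008)
11. Spielman, D., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM (2004)
12. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. (2006)
13. Mulmuley, K., Vazirani, U., Vazirani, V.: Matching is as easy as matrix inversion. Combinatorica (1987)
14. Röglin, H., Teng, S.-H.: Smoothed analysis of multiobjective optimization. FOCS (2009)
15. Borst, S., Dadush, D., Huiberts, S., Tiwari, S.: On the integrality gap of binary integer programs with Gaussian data. Math. Program. (2023)
16. Dey, S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. SODA (2021)
17. Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann (1985)
18. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. (2005)
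19. Dell, H., Husfeldt, T., Marx, D., Taslaman, N., Wahlén, M.: Exponential time complexity of the permanent and the Tutte polynomial. ACM Trans. Algorithms (2014)

## A Proofs of Algorithmic Properties

### Completeness and cost-optimality

Assume the instance is feasible. Two invariants hold at the start of every iteration.

- **(I1)** Every closed cell has $H(B)=D(B)$.
- **(I2)** If $A$ is open, every path from its vertex to $t$ has a prefix in $Q_A$, possibly the whole path. In simple mode, this is asserted only for simple paths.

Invariant (I2) holds when $A$ is opened. Line 10 preserves it, because the replaced path does not end at $t$ and all its permitted extensions are inserted. Invariant (I1) holds initially, and Lemma 2 shows that it is preserved.

**Lemma 1.** *Suppose (I1) holds. If $A$ is open and $D(A)<\infty$, some route from $A$ has value at most $D(A)$.*

*Proof.* Take an optimal trajectory from $A$ to $t$, on a simple path if we are in simple mode. By (I2), its path has a prefix $p\in Q_A$. Let $B$ be a cell containing the trajectory's point at the end of $p$. Cutting the trajectory there gives
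$$F(A,p,B)+D(B)\le D(A).$$
In particular, $(A,p,B)$ is an arc. If $B$ is not open, then $H(B)\le D(B)$ and we are done. Otherwise repeat the argument from $B$. Each repetition lowers $D$ by at least 1, so the process ends. Adding the inequalities proves the claim. ∎

**Lemma 2.** *Suppose (I1) holds. The route chosen in line 3 has value at most $C^*$, and its last arc satisfies*
$$F(A,p,B)+H(B)\le\min\{D(A),C^*\}.\tag{1}$$
*If $B=t$, then $F(A,p,t)=D(A)$, so the iteration preserves (I1).*

*Proof.* Lemma 1 at $s$ bounds the value by $C^*$. Arc lengths are positive, so the left side of (1) is also at most $C^*$. If it exceeded $D(A)$, we could replace the last arc by the route from $A$ given by Lemma 1 and obtain a smaller value. This proves (1). For $B=t$, the reverse inequality $F(A,p,t)\ge D(A)$ holds by definition. ∎

**Proof of Theorem 1.** By Lemma 1, the algorithm never returns `Fail`. By Lemma 2, a returned trajectory costs $D(s)=C^*$. It remains to count iterations.

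A relevant cell belongs to a vertex within $C^*$ edges of $s$, so $n$ is finite. The cell $s$ is relevant. A route from $s$ to a cell of vertex $v$ has length at least $\operatorname{dist}_0(s,v)$. By Lemma 2, line 5 therefore opens only relevant cells. Each cell is opened and closed at most once, so lines 5 and 7 account for at most $2n$ iterations.

In line 10, both $A$ and $B$ have been opened and hence are relevant. Since $B$ is closed, (I1), (1) and Definition 1 give
$$F(A,p,B)\le\min\{D(A),C^*\}-D(B)\le\operatorname{dist}(A,B)+\Delta .$$
Thus $p$ is counted by $N_{AB}(\Delta)$ and has at most $C^*$ edges. In simple mode it is simple. A path enters $Q_A$ at most once, so no triple $(A,p,B)$ occurs twice in line 10. ∎

### Efficiency under random tolls

Let $\mathcal P$ be a nonempty family of subsets of an $m$-element set, and let $f:\mathcal P\to\mathbb R$ be arbitrary. Write $w(p)=\sum_{e\in p}w_e$. Call $p$ *good* if
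$$f(p)+w(p)\le\min_{q\in\mathcal P}\big(f(q)+w(q)\big)+\delta,$$
and let $N$ be the number of good sets.

A family *shatters* a set $S$ if every subset of $S$ equals $p\cap S$ for some member $p$. Pajor's lemma [17] states that a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.

**Lemma 3.** *If the $w_e$ are independent with densities at most $\phi$, then*
$$\mathbb E N\le\sum_{r=0}^m\binom mr\frac{(2\phi\delta)^r}{r!}\le\exp\sqrt{8m\phi\delta}.$$

*Proof.* Fix $S$ with $|S|=r\ge1$ and condition on the tolls outside $S$. For $U\subseteq S$, put
$$\mu(U)=\min\{f(p)+w(p\setminus S):p\in\mathcal P,\ p\cap S=U\}.$$
If one of these minima is over the empty set, $S$ cannot be shattered. Otherwise define the polyhedron
$$Z=\{y\in\mathbb R^S:\ \mu(U)+y(U)-\mu(U')-y(U')\le\delta\ \text{ for all }U,U'\subseteq S\}.$$
If the good sets shatter $S$, every number $\mu(U)+w(U)$ lies between the optimum and the optimum plus $\delta$. Hence $(w_e)_{e\in S}\in Z$.

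Let $y,y'\in Z$. Put $U=\{e:y_e>y'_e\}$ and $U'=S\setminus U$. Add the inequality for $y$ with the pair $(U,U')$ to the inequality for $y'$ with the pair $(U',U)$. The terms in $\mu$ cancel, leaving $\|y-y'\|_1\le2\delta$.

So $(Z-Z)/2$ lies in the $\ell_1$ ball of radius $\delta$. By the Brunn–Minkowski inequality,
$$\operatorname{vol}Z\le\operatorname{vol}\big((Z-Z)/2\big)\le(2\delta)^r/r!.$$
The tolls in $S$ have joint density at most $\phi^r$. Thus the good sets shatter $S$ with probability at most $(2\phi\delta)^r/r!$. The empty set contributes 1. Summing over $S$ and applying Pajor's lemma gives the first inequality.

For the second, put $a=2m\phi\delta$. The sum is at most
$$\sum_{r\ge0}\frac{a^r}{(r!)^2}\le\Big(\sum_{r\ge0}\frac{a^{r/2}}{r!}\Big)^2=e^{2\sqrt a}.\qquad∎$$

A simple path with given endpoints is determined by its edge set, so we may identify the two.

**Lemma 4.** *Let $\mathcal P$ consist of simple paths from $u$ to $v$ with at most $K$ edges, in a graph with at most $b\ge2$ successors per vertex. If the tolls are independent Gaussians of variance $\sigma^2$, then, with $\lambda=\sqrt{2\ln b}$ and $\Lambda=\ln(1+Kb)$,*
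$$\mathbb EN\le1+\exp\sqrt{8\lambda K\Lambda\delta/\sigma}.$$

*Proof.* Absorb the means into $f$ and rescale so that $\sigma=1$. We may assume $\delta>0$, since the case $\delta=0$ follows by monotonicity and a limit. No member of $\mathcal P$ is a prefix of another, so $|\mathcal P|\le b^K$.

Put $z=\sqrt{\delta\Lambda/(2\lambda K)}$, so that the claimed exponent equals $4\lambda Kz$. If $z>2\lambda$, this exceeds $K\ln b$ and there is nothing to prove. Assume $z\le2\lambda$.

Let $q(w)$ be the optimal path under tolls $w$, with ties broken in a fixed order. Suppose $p$ is good under $w$, and lower its tolls to obtain $w'=w-z\mathbf 1_p$. Relative to any path $q$, the cost of $p$ falls by $z|p\setminus q|$. Hence
$$|p\setminus q(w')|\le\delta/z.$$
The ratio of the Gaussian densities at $w$ and at $w'$ is $\exp(-z\,w(p)+z^2|p|/2)$. This is at most $e^{2\lambda Kz}$ when $w(p)\ge-\lambda K$. Also $\Pr[w(p)<-\lambda K]\le e^{-\lambda^2K/2}=b^{-K}$. Changing variables from $w$ to $w'$ gives
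$$\Pr[p\text{ is good}]\le b^{-K}+e^{2\lambda Kz}\Pr\big[|p\setminus q(w)|\le\delta/z\big].\tag{2}$$

For a fixed simple path $q$, at most $(1+Kb)^r$ members $p$ have $|p\setminus q|\le r$. Indeed, record the position and successor index of each edge of $p$ outside $q$, and pad this list with blanks to length $r$. At every other position, $p$ takes the unique edge of $q$ leaving the current vertex. It stops on reaching $v$, so the list determines $p$.

Sum (2) over $p$ and use $r=\lfloor\delta/z\rfloor$. We obtain
$$\mathbb EN\le1+e^{2\lambda Kz+\Lambda\delta/z}=1+e^{4\lambda Kz}.\qquad∎$$

**Proof of Theorem 2.** Fix cells $A$ and $B$. Let $f(p)$ be $F(A,p,B)$ before the tolls are added, and let $\mathcal P$ consist of the simple paths with $f(p)<\infty$. For part (b), keep only those with at most $K$ edges. Neither $f$ nor $\mathcal P$ depends on the tolls, and the cost of $p$ with tolls is $f(p)+w(p)$.

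The minimum of this cost over $\mathcal P$ is at least $\operatorname{dist}(A,B)$. On the stated event, every path that Theorem 1 counts for $(A,B)$ is therefore a good member of $\mathcal P$. Apply Lemma 3 or Lemma 4 and sum over the at most $n^2$ pairs with $\mathcal P\neq\emptyset$. ∎

### Applications

**Lemma 5.**

*(a) Suppose there are no edge constraints, costs are finite, and $|c_e(x,y)-c_e(x',y)|\le\rho$ whenever $x,x'$ lie in a common cell. Then $\Delta\le\rho$.*

*(b) The polygonal model is revisit-free. If its cells have width at most $\rho$, then $\Delta\le\rho$.*

*Proof.* For the defect bounds, it suffices to show $D(A)\le\operatorname{dist}(A,B)+D(B)+\rho$ whenever the right side is finite. This is immediate for $B=t$. Otherwise take an optimal trajectory from $A$ to $B$, ending at $x$, and one from $B$ to $t$, starting at $y$.

In (a), join them by replacing $y$ with $x$. One edge cost changes, by at most $\rho$.

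In (b), join them at the point $(x^-,y^+)$. Both adjacent edge constraints hold. One edge cost changes, by at most $\|x^--y^-\|\le\rho$.

Finally, suppose a polygonal trajectory visits the same vertex at positions $i<j$. Replace $x_i,\dots,x_j$ by the single point $(x_i^-,x_j^+)$. This preserves feasibility and membership in the starting cell. By the triangle inequality, it does not raise the cost. Repeating this step yields a simple path. ∎

**Proof of Corollary 1.** Adding nonnegative tolls keeps an instance feasible and within its model. By Lemma 5, $\Omega_\rho$ holds surely when all cells have width at most $\rho$. Part (a) is Theorem 2(a) with $\delta=R$.

For (b), intersect each region with the cubes of a grid of diameter $\rho=1/(m\phi)$. This gives $n=O(|\mathcal V|(1+m\phi R)^d)$, and the exponential factor is $e^{\sqrt8}$. ∎

### Tightness and comparison

**Proof of Theorem 3.** Take $\gamma=\gamma_0/10$. Given a 3-CNF formula on $\nu$ variables, put $\ell=\lceil24\nu/(\phi R)\rceil$.

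*Construction.* The graph is a chain of $\nu\ell$ diamonds starting at $s$, followed by one edge to $t$. A diamond consists of two branches of two edges each, called *keep* and *flip*. Group the diamonds into $\nu$ blocks of $\ell$. Then $m=4\nu\ell+1$, and every path from $s$ to $t$ has $k=2\nu\ell+1$ edges.

Let $\mathcal X_s=\{0\}\subset\mathbb R^\nu$, let $\mathcal X_t$ be a point, and let all other sets be $[0,1]^\nu$. An edge in a diamond costs
$$1+R\,\|y-\Phi_e x\|_\infty .$$
On the first edge of a flip branch in block $i$, the map $\Phi_e$ replaces $x_i$ by $1-x_i$. On all other edges it is the identity.

Give the literals the values $x_i$ and $1-x_i$, and let $L_j(x)$ be the sum of the literal values in clause $j$. The last edge costs
$$1+R\max\{0,\ \max_j(1-L_j(x))\}.$$
All costs are convex and lie in $[1,1+R]$.

*Cost of a path.* A path $p$ from $s$ to $t$ defines $\alpha(p)\in\{0,1\}^\nu$, whose $i$th entry is the parity of the number of flips in block $i$. If $\alpha(p)$ satisfies the formula, following the maps $\Phi_e$ exactly costs $k+w(p)$.

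Otherwise, take any trajectory on $p$, and let $\eta$ be the sum of its deviations $\|y-\Phi_ex\|_\infty$. The maps are isometries, so its point before $t$ lies within $\eta$ of $\alpha(p)$. A clause violated by $\alpha(p)$ has $L_j\le3\eta$ there. The cost is therefore at least
$$k+w(p)+R\big(\eta+\max\{0,1-3\eta\}\big)\ge k+w(p)+R/3.$$

*Effect of the tolls.* Let $p_0$ minimize $w(p)$. In each diamond, the difference $\xi$ between the two branch tolls has a symmetric log-concave density on $[-2/\phi,2/\phi]$. Hence $\Pr[|\xi|\le z]\ge\phi z/2$ for $0\le z\le2/\phi$. By independence, the least $|\xi|$ in a block has expectation at most $2/(\phi(\ell+1))$.

Let $Y$ be the sum of these minima over the blocks. Then $\mathbb EY\le R/12$, so $Y<R/3$ with probability at least $3/4$.

Any assignment can be obtained from $p_0$ by switching the cheapest diamond in some blocks, at an extra toll of at most $Y$. Suppose the formula is satisfiable and $Y<R/3$. Then some path costs less than $k+w(p_0)+R/3$, so every optimal path encodes a satisfying assignment.

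*Reduction.* Run the supposed algorithm for its allowed time, generating digits of the tolls as it reads them. Test the assignment encoded by its output. On a satisfiable formula this succeeds with probability at least $1/4$, and on an unsatisfiable one it never does. For large $\nu$,
$$m\phi R\le96\nu^2+(4\nu+1)\phi R\le100\nu^2.$$
A constant number of repetitions decides 3-SAT in time $2^{\gamma_0\nu}\operatorname{poly}(\nu)$, contradicting rETH. This proves (a).

For (b), use $\ell=1$, so that $m=4\nu+1$. Without tolls, $Y=0$. With tolls, take $R=24\nu/\phi$. The same reduction applies in both cases. ∎

*Remark on precision.* The upper bound also holds in this model of computation. On these instances, with $\tilde h=0$, all programs are linear, and the running time is polynomial in $T$ and the input size. Truncating the tolls to precision $\varepsilon$ changes differences of path costs by at most $m\varepsilon$. This replaces $\delta$ by $\delta+m\varepsilon$ in the count. By Lemma 3, it changes the optimal path with probability at most $\exp\sqrt{8m^2\phi\varepsilon}-1$.

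**Proof of Proposition 1.** Place $K-1$ layers between $s$ and $t$, each with two vertices labelled $0$ and $2$. Join consecutive layers completely, join $s$ to the first layer, and join the last layer to $t$. Let $\mathcal X_s=\mathcal X_t=\{0\}$, and let the other sets be $[0,1]$. An edge into a vertex labelled $\beta$ requires $y=(x+\beta)/3$. Edges into $t$ are unconstrained. Every edge costs $1+w_e$.

Each edge can be taken from every point of its tail at the same cost, so $\Delta=0$. With independent uniform tolls, $N_{AB}(0)\le1$ almost surely for all $A,B$. Theorem 1 then gives the bound for Nested GCS\*.

Distinct paths from $s$ to a vertex in a layer reach distinct single points, as their ternary expansions show. A conservative check therefore prunes none of them. Every path with at most $\lceil K/2\rceil-1$ edges costs less than $K\le C^*$, so GCS\* expands it before returning. There are at least $2^{K/2-1}$ such paths. ∎
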